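# ON UNIMODAL SCALARIZATIONS OF PROGRAMS WITH THREE OR MORE CRITERIA

Claude

*Autonomous unpublished manuscript*

## Abstract

Geoffrion showed that, in a concave program with two criteria, every increasing quasiconcave utility is quasiconcave in the weight of the weighted-sum sub-problem, even after nonlinear changes of scale. We ask which parametric sub-problems have this property when there are $p\ge3$ criteria. We consider all jointly continuous families of increasing quasiconcave objectives that are fixed independently of the program.

No such family has the property, unless its solutions on smooth strictly convex sets ignore the parameter. Suppose next that the property is required only between solutions whose supporting weights are all positive, and that every such solution must be reachable. The families that qualify are then exactly those that locate these solutions along concurrent or parallel lines, indexed projectively by the parameter. They are the Tchebycheff, proportional and reference-point methods.

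Finally, concave scale changes of relative curvature at most $\kappa$ restore the property approximately between solutions whose supporting weights are at least $1/(2p)$. The smallest possible worst-case error is of order $(\ln p)/\kappa$.

---

Consider the program

$$\text{(1)}\qquad \underset{x\in X}{\text{Maximize}}\quad h(f_1(x),\dots,f_p(x)),$$

where $X$ is convex, the criteria $f_i$ are concave, and the utility $h$ is non-decreasing and quasiconcave. A common approach is to solve a sub-problem

$$(P_\beta)\qquad \underset{x\in X}{\text{Maximize}}\quad s_\beta(f(x))$$

and then tune $\beta$ by comparing the utilities of the solutions $x^*(\beta)$. For $p=2$ and weighted sums, Geoffrion [4, Th. 3] proved that $h(f(x^*(\beta)))$ is quasiconcave in $\beta$. A search can therefore stop as soon as the utility falls. In this paper we determine what survives of that theorem for $p\ge3$ when one is free to choose both the objectives $s_\beta$ and their parametrization, within the class described in the abstract. We first prove an impossibility theorem and a classification. These are applied to the familiar sub-problems, and then extended to a quantitative result on changes of scale.

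### Motivation

It is easy to see that weighted sums fail when $p=3$. Let the attainable payoffs form the triangle with vertices $(3,0,1)$, $(2,2,0)$ and $(0,3,1)$. The weights $(1,0,0)$, $(\frac12,\frac12,0)$ and $(0,1,0)$ select these vertices in turn, and the utility $h=f_3$ takes the values $1,0,1$.

This example leaves open whether some other sub-problem would do better. With two criteria there is a wide choice: Geoffrion's Th. 3A permits nonlinear changes of scale in each criterion, and any monotone reparametrization of the weight is harmless. With more criteria one might hope that logarithms, or a suitable curved coordinate system on the weights, would save the theorem. We shall see that they do not.

The methods that emerge are well known. They are due to Bowman [3], Kalai [6], Wierzbicki [13], and Pascoletti and Serafini [9], and it is elementary that they behave well. The contribution here is the converse. Earlier general studies of scalarizations concern the representation of efficient points [2, 13] or the quality of approximation [5]. The closest result in spirit is Kalai's, which characterizes a single proportional solution by its monotonicity under enlargement of the feasible set. We assume no such monotonicity and no homogeneity, and we determine the dependence on the parameter as well. We know of no earlier classification of scalarizations by unimodality.

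## DEVELOPMENT

We write $y\ge z$ ("$y$ dominates $z$") and $y>z$ for inequalities that hold in every component. The vector of ones is $\mathbf 1$. A *weight* is a vector $w\ge0$ with $w\cdot\mathbf 1=1$; it is *positive* if $w>0$.

Fix a non-empty open convex set $\Omega\subset E^p$. A *program* consists of a non-empty compact convex set $X$ and a continuous map $f:X\to\Omega$ with concave components. A compact convex set $Y\subset\Omega$ is regarded as a program with $f$ the identity. It is *round* if it has interior points and its boundary is smooth and contains no segment. Every non-empty compact convex subset of $\Omega$ is a Hausdorff limit of round ones [11].

A weight $w$ *supports* a payoff $y\in f[X]$ if $w\cdot y=\max_X w\cdot f$. The payoff is *regular* if it has supporting weights and all of them are positive. In a round program the regular payoffs are just the solutions of weighted sums with positive weights.

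A *family* is a jointly continuous function $s_\beta(y)$ on $B\times\Omega$, where $B\subset E^k$ is convex, such that each $s_\beta$ is quasiconcave and $s_\beta(y)>s_\beta(z)$ whenever $y>z$. By continuity $s_\beta$ is non-decreasing. These assumptions hold throughout. They exclude lexicographic rules and rules whose objective is recomputed from $X$.

In a round program each $(P_\beta)$ has a unique solution, since the midpoint of two solutions would be an interior point and could be improved.

Let $\beta^0$ lie strictly between distinct parameters $\beta^1$ and $\beta^2$, and let $y^i$ be an optimal payoff of $(P_{\beta^i})$ in some program. We call this a *valley* if

$$h(y^0)<\min\{h(y^1),h(y^2)\}$$

for some non-decreasing quasiconcave $h$. The valley is *regular* if $y^1$ and $y^2$ are regular. Geoffrion's Th. 3 says that weighted sums of two criteria have no valleys.

Such an $h$ exists if and only if $y^0$ dominates no point of the chord $[y^1,y^2]$. Necessity is clear. For sufficiency, separate $y^0$ strictly from $[y^1,y^2]+E^p_+$. After a small perturbation this also shows that $h$ may be taken linear with positive coefficients.

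Finally, a pair $(y,w)$ consisting of a point of $\Omega$ and a weight is a *contact* of $\beta$ if $s_\beta(z)\le s_\beta(y)$ for all $z\in\Omega$ with $w\cdot z\le w\cdot y$. The contact is *positive* if $w$ is.

**Lemma 1:**

A. If $s_\beta(z)>s_\beta(y)$, then $s_\beta>s_\beta(y)$ on $(y,z]$. Hence a local maximum of $s_\beta$ on a convex set is global.

B. If $(y,w)$ is a contact of $\beta$ and $w\cdot z<w\cdot y$, then $s_\beta(z)<s_\beta(y)$.

C. If $y$ maximizes $s_\beta$ on a convex set $Y\subset\Omega$, then $\beta$ has a contact $(y,w)$ with $w\cdot z\le w\cdot y$ on $Y$. The same holds for $Y=f[X]$ in any program.

*Proof:* For A, choose $\varepsilon>0$ with $s_\beta(z-\varepsilon\mathbf 1)\ge s_\beta(y)$. Every point of $(y,z]$ strictly exceeds a point of $[y,z-\varepsilon\mathbf 1]$, where $s_\beta\ge s_\beta(y)$. For B, compare $z$ with $z+\varepsilon\mathbf 1$.

For C, separate $Y$ from the open convex set $\{s_\beta>s_\beta(y)\}$. That set contains $y+v$ for all small $v>0$, so the separating hyperplane passes through $y$ and has a non-negative normal. In a program, apply this to the convex hull of $f[X]$, each point of which is dominated by an attainable payoff. ∎

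### The unrestricted property

The next three lemmas are needed under each of two hypotheses:

(N) No round program has a valley.

(NR) No round program has a regular valley.

Under (NR) the words in square brackets are to be included. Under (N) they are to be omitted.

**Lemma 2:** Let $Y\subset\Omega$ be compact and convex. For $i=1,2$, let $y^i$ be the unique maximizer of $s_{\beta^i}$ on $Y$ [and regular]. Then for each $\beta\in[\beta^1,\beta^2]$, some maximizer of $s_\beta$ on $Y$ dominates a point of $[y^1,y^2]$.

*Proof:* We may assume that $\beta$ is not an endpoint. Take round sets $Y_n\to Y$. Their maximizers $y^i_n$ for $\beta^i$ converge to $y^i$. [Every limit of weights supporting $y_n^i$ supports $y^i$, so $y_n^i$ is regular for large $n$.] By hypothesis the maximizer of $s_\beta$ on $Y_n$ dominates a point of $[y^1_n,y^2_n]$ for large $n$. Pass to a convergent subsequence. ∎

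Call two contacts $(y^1,w^1)$ and $(y^2,w^2)$ *opposed* if $w^1\cdot y^2<w^1\cdot y^1$ and $w^2\cdot y^1<w^2\cdot y^2$.

**Lemma 3:** Let $(y^i,w^i)$ be opposed [positive] contacts of $\beta^i$, $i=1,2$, and let $\beta\in[\beta^1,\beta^2]$. Suppose that $z\in(y^1,y^2)$ maximizes $s_\beta$ on the chord $[y^1,y^2]$. Then $(z,w)$ is a contact of $\beta$ for *every* weight $w$ orthogonal to the chord.

*Proof:* Otherwise there are such a $w$ and a point $z'$ with $s_\beta(z')>s_\beta(z)$ and $w\cdot z'\le w\cdot z$. Lowering $z'$ slightly makes the last inequality strict. By Lemma 1A we may then move $z'$ toward $z$ until $w^i\cdot z'<w^i\cdot y^i$ for $i=1,2$.

For each $i$, take the ball of radius $\eta$ that has $y^i$ on its boundary with outer normal $w^i$. Let $Y_\eta$ be the convex hull of $z'$ and these two balls. For small $\eta$, the point $y^i$ is the only maximizer of $w^i\cdot y$ on $Y_\eta$, and $w^i$ is its only supporting weight. By Lemma 1B it is also the only maximizer of $s_{\beta^i}$.

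Apply Lemma 2 and let $\eta\to0$. Some maximizer $y^0$ of $s_\beta$ on the triangle $y^1y^2z'$ then dominates a point of the chord. Hence $w\cdot y^0\ge w\cdot z$, which forces $y^0$ to lie on the chord. But $s_\beta(y^0)\ge s_\beta(z')>s_\beta(z)$, a contradiction. ∎

When $p=2$ only one weight is orthogonal to the chord, and Lemma 3 imposes no restriction. When $p\ge3$ it forces a crease in the level surface. The next lemma shows that there is no room for a whole fan of creases. A *flat* is a non-empty intersection of $\Omega$ with a hyperplane whose normal is positive.

**Lemma 4:** Let a non-degenerate triangle with base $I$ and apex $b$ lie in a flat. Then there are no parameters $\beta^1,\beta^2$ such that, for every $a\in I$, some [positive] contact of $\beta^1$ at $a$ is opposed to some [positive] contact of $\beta^2$ at $b$.

*Proof:* Suppose there are. Let $F$ be the flat and $w$ its normal weight. Write $s_t$ for the objective at $(1-t)\beta^1+t\beta^2$, and let $S(t,a)$ be the closed segment of maximizers of $s_t$ on $[a,b]$. Then $S(0,a)=\{a\}$ and $S(1,a)=\{b\}$. Say that $a$ is *active at $t$* if $S(t,a)$ contains a point $z$ of the open chord $(a,b)$.

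In that case $z$ maximizes $s_t$ on $F$, by Lemma 3. Let $z'\in F$ lie off the line $ab$, and let $v$ be the component of $z'-z$ orthogonal to that line. For small $\varepsilon>0$ the vector $w-\varepsilon v$ is positive, is orthogonal to the chord, and has negative inner product with $z'-z$. Lemmas 3 and 1B give $s_t(z')<s_t(z)$. It follows that

(2) at most one $a\in I$ is active at any given $t$.

Consequently $S(t,a)$ always contains $a$ or $b$. For if an interior point of the chord were strictly better than both endpoints, the same would be true of all nearby chords, contrary to (2).

Let $t_0$ be the least $t$ at which $b$ maximizes $s_t$ on the triangle; such $t$ form a closed set containing $1$. Fix $a\in I$. The closed sets

$$\{t\le t_0: a\in S(t,a)\}\quad\text{and}\quad\{t\le t_0:b\in S(t,a)\}$$

are non-empty and cover $[0,t_0]$, so they have a common point $t$. There $S(t,a)$ is the whole chord. Thus $a$ is active at $t$, and $b$ maximizes $s_t$ on $F$, whence $t=t_0$. Every $a\in I$ is therefore active at $t_0$, contrary to (2). ∎

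**Theorem 1:** Let $p\ge3$. If in some round program the solution of $(P_\beta)$ is not the same for all $\beta$, then some round program has a valley.

*Proof:* Assume (N), and let $y\ne b$ be the solutions for $\beta^1$ and $\beta^2$ in a round program. Lemma 1C gives contacts $(y,w^1)$ and $(b,w^2)$, which are opposed by strict convexity. Hence $b-y$ has components of both signs, and $[y,b]$ lies in a flat. This flat has dimension at least two. Choose in it a short segment $I$ that crosses the chord at its midpoint $m$.

By Lemma 1B, $s_{\beta^1}(2m-b)>s_{\beta^1}(m)$. If $I$ is short enough, every $a\in I$ therefore satisfies

$$s_{\beta^1}(2a-b)>s_{\beta^1}(a),\qquad w^2\cdot a<w^2\cdot b.$$

Lemma 1C, with $Y=\{a\}$, gives a contact $(a,w^a)$ of $\beta^1$. The first inequality implies $w^a\cdot b<w^a\cdot a$. So $(a,w^a)$ is opposed to $(b,w^2)$, contradicting Lemma 4. ∎

Since $B$ may be an interval, Theorem 1 applies to every continuous path of objectives along which the solution of some round program changes. No reparametrization can avoid it.

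### The case of regular payoffs

We now exclude only regular valleys. We also require the counterpart of Geoffrion's Lemma 2, namely that the sub-problems reach all regular payoffs.

Write $\hat y=(y,1)\in E^{p+1}$. A *pencil* consists of a vector $O=(u,u_0)\in E^{p+1}$ and an affine map $a:B\to E^{p+1}$ such that $u-u_0y>0$ for all $y\in\Omega$, and such that the sets

$$\text{(3)}\qquad L(\beta)=\{y\in\Omega:\ a(\beta)=\lambda\hat y+\mu O\ \text{ for some }\lambda>0\text{ and some real }\mu\}$$

cover $\Omega$. Each non-empty $L(\beta)$ is the part in $\Omega$ of a straight line with positive direction. There are three cases:

- If $u_0>0$, the lines pass through a fixed point $u/u_0$ above $\Omega$.
- If $u_0<0$, they pass through a fixed point $u/u_0$ below $\Omega$.
- If $u_0=0$, they are parallel to a fixed vector $u>0$.

In the first two cases the direction of the line is proportional to an affine function of $\beta$. In the third, the line passes through a point that is a linear fractional function of $\beta$.

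A family is *central* if there is a pencil such that, in every program, a regular payoff is optimal in $(P_\beta)$ if and only if it lies on $L(\beta)$.

**Theorem 2:** For $p\ge3$ the following are equivalent.

A. In every round program, each regular payoff is optimal for some $\beta$, and there is no regular valley.

B. The family is central.

C. In every program, each regular payoff is optimal for some $\beta$, and there is no regular valley.

When these hold, every $y\in L(\beta)$ satisfies

$$\text{(4)}\qquad \{z\in\Omega: s_\beta(z)\ge s_\beta(y)\}=\{z\in\Omega:z\ge y\}.$$

Observe that neither differentiability nor a bound on the number of parameters is assumed, and that A involves no ties among optimal solutions.

The main task is to derive B from A, and Lemmas 5, 7, 8 and 9 assume A and $p\ge3$. Applying A and Lemma 1C to small balls shows that

(5) every pair $(y,w)$, with $y\in\Omega$ and $w$ a positive weight, is a contact of some parameter.

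Also, by Lemma 1C, a positive pair $(y,w)$ is a contact of $\beta$ exactly when $y$ maximizes $s_\beta$ on the flat through $y$ with normal $w$.

**Lemma 5:** Each $s_\beta$ has at most one maximizer on each flat.

*Proof:* Otherwise there is a segment $I$ of maximizers on a flat with normal $w$. Since $p\ge3$, the segment lies in a second flat, with normal $w'\neq w$. Choose $b$ in the second flat with $w\cdot b<w\cdot a$ for $a\in I$. Let $w''$ be the positive weight proportional to $w'-\varepsilon w$, for small $\varepsilon>0$. Then $w''\cdot a<w''\cdot b$ on $I$. By (5), $(b,w'')$ is a contact of some parameter. It is opposed to all the contacts $(a,w)$ of $\beta$, contradicting Lemma 4. ∎

The next lemma is a form of the fundamental theorem of projective geometry. Páles [8] proves a closely related statement for maps that preserve open segments. Our maps might a priori collapse part of a segment, so we give a proof. Its second step is the classical Möbius net.

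**Lemma 6:** Let $D\subset E^k$ be convex, and let $F$ be an open convex subset of an affine space of dimension at least two. Let $T:D\to F$ be continuous and onto, with $T[a,b]\subset[Ta,Tb]$ for all $a,b\in D$. Then there is an affine map $A$ such that $A(\beta)$ is a positive multiple of $(T\beta,1)$ for every $\beta\in D$.

*Proof:* Call such an $A$ a *lift*. Let $\Sigma\subset D$ be a triangle whose vertices have non-collinear images.

*Step 1: $T$ is injective on $\Sigma$.* Suppose $Tv=Tv'$ with $v\ne v'$. Choose $q\in\Sigma$ off the line $vv'$ with $Tq\ne Tv$. Let $Z$ be the set of points of $\Sigma$ that map into the line through $Tv$ and $Tq$. It is closed and convex, it contains the triangle $vv'q$, and it is not all of $\Sigma$.

If $e\in\Sigma\setminus Z$, then $T$ is constant on the intersection of $Z$ with any line through $e$, because collinear points have collinear images. Given an interior point $z$ of $Z$, choose two such points $e$ that are not collinear with $z$. The lines through them form a coordinate net near $z$, so $T$ is constant near $z$. Hence $T$ is constant on $Z$, contrary to $Tq\ne Tv$.

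*Step 2: $T$ has a lift on $\Sigma$.* By Step 1, the centroid maps to an interior point of the image triangle. Compose $T$ with the projective map that returns the images of the vertices and the centroid to their original positions.

The composite fixes any point of $\Sigma$ lying on two distinct lines that each contain two fixed points. In barycentric coordinates it therefore fixes, successively, all permutations of

$$(\tfrac12,\tfrac12,0),\qquad(\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac23,\tfrac13,0),\qquad(\tfrac23,\tfrac16,\tfrac16).$$

Thus it fixes the vertices and centroids of the four half-size triangles. Iteration and continuity show that it is the identity. So $T$ is projective on $\Sigma$ and has a lift there.

*Step 3: the global lift.* Any segment whose ends have distinct images is a side of such a triangle. On that segment $T$ is injective, and its lift is determined up to a constant factor by the images of the ends and the midpoint.

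Fix $c\in D$, and let $D_1$ be the inverse image of an open ball in $F$ that omits $Tc$. This set is convex and relatively open in $D$. For $b\in D_1$, define $A(b)$ using the lift on $[c,b]$ whose value at $c$ is $(Tc,1)$. Then $A$ is continuous. By Step 2 it is affine on $[b,b']$ whenever $Tc,Tb,Tb'$ are not collinear. Any other pair is a limit of such pairs: move $b'$ slightly toward a point whose image is off the line. So $A$ is affine on $D_1$, and we extend it affinely.

Let $\beta\in D$ and $b\in D_1$ have distinct images. Points of $(b,\beta)$ near $b$ lie in $D_1$ and map strictly between $Tb$ and $T\beta$. Therefore

$$A(\beta)=\lambda(T\beta,1)+\lambda'(Tb,1),\qquad\lambda>0.$$

Two choices of $b$ whose images are not collinear with $T\beta$ show that $\lambda'=0$. ∎

We may assume that $B$ has interior points in $E^k$. For a flat $F$, let $\hat F$ be the $p$-dimensional space spanned by the vectors $\hat y$, $y\in F$.

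**Lemma 7:** For each flat $F$ there is an affine map $A_F:E^k\to\hat F$ such that, for $\beta\in B$, a point $y\in F$ maximizes $s_\beta$ on $F$ if and only if $A_F(\beta)$ is a positive multiple of $\hat y$.

*Proof:* Let $D$ be the set of parameters that have a maximizer $T\beta$ on $F$. By Lemma 5 and (5), $T$ is single-valued and onto. For parameters near $\beta\in D$, the maximum over a small closed ball of $F$ about $T\beta$ is attained inside the ball, and is global by Lemma 1A. Thus $D$ is relatively open in $B$ and $T$ is continuous.

Given $\beta^1,\beta^2\in D$, apply Lemma 2 to a compact convex neighborhood in $F$ of $[T\beta^1,T\beta^2]$. Distinct points of a flat cannot dominate one another. So each intermediate parameter has a maximizer on this segment, and that maximizer is global on $F$. Hence $D$ is convex, and Lemma 6 provides a lift $A_F$.

The parameters for which $A_F(\beta)$ is a positive multiple of some $\hat y$, $y\in F$, form a convex set containing $D$. In this set $D$ is open, and it is closed by the continuity of $s$. The two sets therefore coincide. ∎

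**Lemma 8:** If $(y,w)$ is a positive contact of $\beta$, then so is $(y,w')$ for every positive weight $w'$.

*Proof:* Let $w'\ne w$, and let $F'$ be the flat through $y$ with normal $w'$. Choose $y'\in F'$ with $w\cdot y'<w\cdot y$, and a parameter $\beta'$ with contact $(y',w')$. Let $Y$ be a compact convex neighborhood of $[y,y']$ in $\Omega$, intersected with the half-spaces $w\cdot z\le w\cdot y$ and $w'\cdot z\le w'\cdot y$. The points $y$ and $y'$ are regular in $Y$. By Lemmas 1B and 5 they are the unique maximizers for $\beta$ and $\beta'$.

Put $\beta_t=(1-t)\beta'+t\beta$. For small $t>0$, the maximizer of $s_{\beta_t}$ on $F'$ exists and is near $y'$. It is thus the unique maximizer on $Y$, and by Lemma 2 it lies on $[y,y']$. Lemma 7 now gives

$$A_{F'}(\beta)=\lambda\hat y+\lambda'\hat y',\qquad\lambda\ge0.$$

Two choices of $y'$ not collinear with $y$ show that $\lambda'=0$.

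If $\lambda=0$, then $y'$ maximizes $s_{\beta_t}$ on $F'$ for all $t<1$. In the limit $s_\beta(y')\ge s_\beta(y)$, contrary to Lemma 1B. So $\lambda>0$, and $y$ maximizes $s_\beta$ on $F'$. ∎

Call $y$ a *corner* of $\beta$ if $(y,w)$ is a contact of $\beta$ for all positive $w$. Lemma 1B and monotonicity show that (4) holds at every corner.

**Lemma 9:** There is a pencil for which $L(\beta)$ is the set of corners of $\beta$.

*Proof:* Call two points *linked* if they lie on a common flat. Distinct points are linked exactly when their difference has components of both signs. All points near a given point are thus linked to one common point. Since $\Omega$ is connected, any two of its points are joined by a finite chain of links.

Regard $A_F$ as a linear map of $\hat\beta=(\beta,1)$ from $E^{k+1}$ onto $\hat F$. Let $V(y)$ be the span of those $\hat\beta$ for which $y$ is a corner of $\beta$. For $y\in F$, the vector $\hat y$ is interior, within $\hat F$, to the image of the cone over $B$. A linear map takes the relative interior of a convex set onto the relative interior of its image [10, Th. 6.6]. So $\hat y$ is the image of an interior point of that cone. By Lemmas 7 and 8, $V(y)$ is therefore the full inverse image under $A_F$ of the line spanned by $\hat y$.

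It follows that $\ker A_F=V(y)\cap V(y')$ for any distinct $y,y'\in F$. Flats that meet share a segment, since $p\ge3$. By chaining, all the $A_F$ have the same kernel.

Let $Q:E^{k+1}\to E^p$ be a linear surjection with this kernel, and define isomorphisms $M_F:\hat F\to E^p$ by $M_FA_F=Q$. Then $y\in F$ is a corner of $\beta$ exactly when $Q\hat\beta$ is a positive multiple of $M_F\hat y$. Every point is a corner of some parameter. Hence, if $F$ meets $F'$, the map $M_{F'}^{-1}M_F$ has an open set of eigenvectors in $\hat F\cap\hat F'$, with positive eigenvalues. It is consequently a positive scalar on that subspace.

Fix $y$, and rescale the maps $M_F$, for $F\ni y$, so that they agree at $\hat y$. Any two of them then agree wherever both are defined. Choose two flats $F_1,F_2$ through $y$. Their maps have a common linear extension $M^y:E^{p+1}\to E^p$.

If $F_3\ni y$ does not contain $F_1\cap F_2$, then $\hat F_3$ is spanned by its intersections with $\hat F_1$ and $\hat F_2$. So $M^y$ extends $M_{F_3}$. The remaining flats through $y$ are handled by using $F_1,F_3$ in place of $F_1,F_2$.

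Linked points $y,y'$ lie on two common flats, so $M^y$ and $M^{y'}$ are positive multiples of each other. By chaining, a single map $M$ agrees with every $M_F$ up to a positive factor.

Let $O=(u,u_0)$ span $\ker M$, and choose an affine map $a$ with $Ma(\beta)=Q\hat\beta$. Then (3) describes the corners of $\beta$, and these sets cover $\Omega$.

It remains to show that $d(y)=u-u_0y$ can be taken positive. Since $O$ lies in no $\hat F$, we have $w\cdot d(y)\ne0$ for all $y\in\Omega$ and $w>0$. The sign is constant by connectedness, and we choose the sign of $O$ to make it positive. Then $d(y)\ge0$ and $d(y)\ne0$.

If $y\in L(\beta)$, then $y'=y+\varepsilon d(y)$ lies in $L(\beta)$ for small $\varepsilon>0$, because $\hat y'=(1-\varepsilon u_0)\hat y+\varepsilon O$. By (4) at $y'$ we have $s_\beta(y')>s_\beta(y)$. So $s_\beta(y'-\eta\mathbf 1)>s_\beta(y)$ for small $\eta>0$, and (4) at $y$ gives $y'-\eta\mathbf 1\ge y$. Thus $d(y)>0$. ∎

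*Proof of Theorem 2:* Assume A. A regular payoff that is a corner of $\beta$ is optimal in $(P_\beta)$. Conversely, a regular optimal payoff is a corner, by Lemmas 1C and 8. Lemma 9 now gives B.

Assume B. Every regular payoff is optimal for some parameter, because the sets $L(\beta)$ cover $\Omega$. Applying B and Lemma 1C to small balls shows that the points of $L(\beta)$ are corners of $\beta$, which gives (4).

Let $y^1,y^2$ be regular optimal payoffs for $\beta^1,\beta^2$ in any program, and let $\beta^0\in[\beta^1,\beta^2]$. Taking the corresponding convex combination in (3) shows that some $z\in[y^1,y^2]$ lies on $L(\beta^0)$. By concavity an attainable payoff dominates $z$. Every optimal payoff $y^0$ for $\beta^0$ thus has $s_{\beta^0}(y^0)\ge s_{\beta^0}(z)$, and (4) gives $y^0\ge z$. This proves C, and C contains A. ∎

## EXEMPLARY FAMILIES

### Families without regular valleys

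All three kinds of pencil occur. Let

$$s_\beta(y)=\min_i\,(y_i-u_i)/\beta_i,$$

with $\beta$ a positive weight. On $\Omega=\{y<u\}$ this is the Tchebycheff method [3], and on $\Omega=\{y>u\}$ it gives the proportional solutions [6]. The reference-point method [9, 13] uses

$$s_\beta(y)=\min_i\,(y_i-\beta_i)/r_i,$$

with $\beta\in E^p$ and fixed $r>0$. In each case the positive contacts occur exactly where all terms of the minimum are equal, and these points are corners. So each family is central.

When payoffs are unrestricted, the last example is the only one.

**Corollary 2.1:** Let $p\ge3$ and $\Omega=E^p$, and let Th. 2A hold. Then there are a vector $r>0$ and a linear fractional map $b$ with the following property. Every $s_\beta$ that has a regular optimal payoff in some program is a strictly increasing function of $\min_i(y_i-b_i(\beta))/r_i$.

*Proof:* No point lies above or below $\Omega$, so $u_0=0$. Each non-empty $L(\beta)$ is then a whole line $b(\beta)+tr$. Given $y$, let $z$ be the highest point of this line that $y$ dominates. By (4),

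$$s_\beta(z)\le s_\beta(y)<s_\beta(z+\varepsilon r)\quad\text{for all }\varepsilon>0.$$

Hence $s_\beta(y)=s_\beta(z)$. ∎

By Theorem 1, even these families have valleys whose ends are not both regular. For the triangle considered under Motivation, the reference points $(b,-b,-10)$, with $b=5,0,-5$ and $r=\mathbf 1$, produce one.

### Families with regular valleys

It follows from (4) and continuity that, at a corner, raising any one criterion leaves $s_\beta$ unchanged. This never happens for a weighted sum of strictly increasing concave functions of the criteria, or for the augmented Tchebycheff objective of [12]. So for $p\ge3$, any family of such objectives either misses a regular payoff or has a regular valley, however it is parametrized.

The parametrization matters even when the objectives are the right ones. The Tchebycheff objective is usually written $\min_i\gamma_i(y_i-u_i)$, with the positive weight $\gamma$ as parameter. Its lines have directions $(1/\gamma_1,\dots,1/\gamma_p)$. For $p\ge3$ these directions are not coplanar along a general segment of weights, so they do not form a pencil. A search along segments in $\gamma$ can therefore meet a regular valley. A search along segments in the reciprocal weights cannot.

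## EXTENSIONS

Geoffrion's scale changes cannot remove regular valleys when $p\ge3$, but they can make some of them shallow. We determine by how much.

Let $\Omega=E^p$ and $\kappa>0$. A *scale family of curvature at most $\kappa$* has the form

$$s_\beta(y)=\sum_i\alpha_i(\beta)\,g_i(y_i).$$

Here each $g_i$ is twice continuously differentiable, with $g_i'>0$ and $0\le-g_i''/g_i'\le\kappa$. The map $\alpha$ from $B$ to the weights is continuous and attains every positive weight, but is otherwise arbitrary.

Call a regular payoff *balanced* if every component of each of its supporting weights is at least $1/(2p)$. The *depth* of a valley is the least $\varepsilon$ for which $y^0+\varepsilon\mathbf 1$ dominates a point of $[y^1,y^2]$. The *defect* of a family is the supremum, over all programs, of the depths of valleys with $y^1$ and $y^2$ balanced.

**Theorem 3:** Let $p\ge3$.

A. Every scale family of curvature at most $\kappa$ has defect at least $\dfrac1{3\kappa}\ln\dfrac{p+2}4$.

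B. The family with $g_i(t)=-e^{-\kappa t}$, $B=E^p$ and $\alpha_i(\beta)$ proportional to $e^{\kappa\beta_i}$ has defect at most $\dfrac1\kappa\ln(2p)$.

The two bounds differ by a factor of less than 25. The expression in A vanishes at $p=2$, in agreement with Geoffrion's Th. 3A. Exponential scales have been used as scalarizations in [1, 7], and B rests on the usual comparison of a logarithmic sum of exponentials with a maximum.

*Proof of A:* Let $d=(1,-1,0,\dots,0)$ and $R>p/\kappa$. Put

$$y^1=-Rd,\qquad y^2=Rd,\qquad w^1=(\mathbf 1-d/2)/p,\qquad w^2=(\mathbf 1+d/2)/p.$$

Choose $\beta^i$ so that the gradient of $s_{\beta^i}$ at $y^i$ is proportional to $w^i$. By concavity, the derivative at the origin in direction $d$ is negative for $\beta^1$ and positive for $\beta^2$. It therefore vanishes for some $\beta^0$ between them.

Normalize $s=s_{\beta^0}$ so that $s(0)=0$ and its gradient $w$ at the origin is a weight. Then $w\cdot d=0$. Integrating the curvature bounds gives

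$$\text{(6)}\qquad \sum_jw_j(1-e^{-\kappa y_j})\ \le\ \kappa\, s(y)\ \le\ \kappa\, w\cdot y.$$

One of the $p-1$ groups $\{1,2\},\{3\},\dots,\{p\}$, say $J$, has total weight $\omega\le1/(p-1)$ under $w$. Put $c=\ln((p+2)/4)$. Define $z_j=-c/\kappa$ for $j\in J$ and $z_j=1/\kappa$ otherwise. Since $\omega(p-2)\le1-\omega$, the first inequality of (6) gives

$$\kappa\,s(z)\ \ge\ -\omega\,\frac{p-2}4+(1-\omega)(1-e^{-1})\ \ge\ 0.38\,(1-\omega).$$

Every point of the triangle $y^1y^2z$ has the form $(1-\theta)v+\theta z$ with $v\in[y^1,y^2]$. At such a point the second inequality of (6) gives $\kappa s\le\theta(1-\omega)$. So every maximizer of $s$ on the triangle has $\theta\ge0.38$.

Let $h$ be the average of the coordinates in $J$. It vanishes on the chord, and it is at most $-0.38\,c/\kappa$ at every maximizer.

Finally, $w^i\cdot z\le1/\kappa<R/p=w^i\cdot y^i$. We may therefore add small balls at $y^1$ and $y^2$ as in Lemma 3. These points are then balanced and optimal for $\beta^1$ and $\beta^2$. For small enough balls, every optimal payoff for $\beta^0$ has $h\le-c/(3\kappa)$. Since $h(y+\varepsilon\mathbf 1)=h(y)+\varepsilon$, the depth is at least $c/(3\kappa)$.

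*Proof of B:* Maximizing $s_\beta(y)$ amounts to minimizing $\Phi(y-\beta)$, where

$$\Phi(v)=\kappa^{-1}\ln\sum_je^{-\kappa v_j}.$$

This function is convex and satisfies $\Phi(v)\ge-v_j$ for each $j$.

Let $y^i$ be balanced and optimal for $\beta^i$, $i=1,2$, and put $\Phi^i=\Phi(y^i-\beta^i)$. By Lemma 1C the normalized gradient of $s_{\beta^i}$ supports $y^i$. Its components are $\exp(-\kappa(y^i_j-\beta^i_j+\Phi^i))$, so

$$y^i_j-\beta^i_j+\Phi^i\le\kappa^{-1}\ln(2p).$$

Let $\beta^0$, $z$ and $\bar\Phi$ be the same convex combination of the $\beta^i$, the $y^i$ and the $\Phi^i$. Some attainable payoff dominates $z$. Hence any optimal payoff $y^0$ for $\beta^0$ satisfies

$$\beta^0_j-y^0_j\ \le\ \Phi(y^0-\beta^0)\ \le\ \Phi(z-\beta^0)\ \le\ \bar\Phi\ \le\ \beta^0_j-z_j+\kappa^{-1}\ln(2p).$$

Thus $y^0+\kappa^{-1}\ln(2p)\,\mathbf 1$ dominates $z$. ∎
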